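# Barrier methods and the whole critical cone in nonlinear second-order cone programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AKKT2 condition of Fukuda and Okabe (2025) for nonlinear second-order cone programming controls curvature only on the lineality space of the critical cone. The usual reason for asking no more is a counterexample of Gould and Toint (1999), posed on an orthant. We ask whether this obstruction exists for second-order cones, and show that they are exactly the cones on which it can be avoided. On any other proper convex cone, and for every convex barrier, some quadratic objective has barrier local minimizers converging to a saddle point. For nonlinear problems, we introduce a barrier version of AKKT2 and determine what it certifies at noncritical KKT points satisfying the strict Robinson constraint qualification. If strict complementarity fails by rank at most two, which allows one fully degenerate second-order cone of any dimension, the condition is equivalent to local optimality. From rank three on, every nondegenerate constraint system admits a counterexample.

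## 1 Introduction

This paper concerns the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\qquad g(x)\in\mathcal K,\quad h(x)=0, \tag{P}
$$

where $f$, $g$ and $h\colon\mathbb R^n\to\mathbb R^p$ are of class $C^2$. The cone $\mathcal K$ is a finite product of half-lines and second-order (Lorentz) cones $\{(y_0,\bar y)\mid y_0\ge\|\bar y\|\}$. This is the nonlinear second-order cone programming problem (SOCP), and it contains nonlinear programming (NLP). We also allow cones of real positive semidefinite matrices as factors, since the proofs are the same.

Two second-order necessary conditions are in common use. The basic one (BSONC) requires nonnegative curvature on the whole critical cone. The weak one (WSONC) requires it only on the largest subspace of that cone [9]. Without strict complementarity, the gap can be large. For example, at the vertex of a second-order cone where $\nabla f$ vanishes, WSONC says nothing.

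Convergence theory nevertheless aims at WSONC. This is so for the second-order approximate Karush–Kuhn–Tucker condition (AKKT2), introduced for NLP in [1] and extended to SOCP by Fukuda and Okabe [10], and for second-order interior methods in conic optimization [3, 6, 13]. The reason given in [9, 10] is that barrier methods [12] and augmented Lagrangian methods [2] can converge to points violating BSONC, even when every subproblem is solved to a strict local minimizer. Stronger sequential conditions for NLP were proposed in [8, 15], and the penalty method of [8] attains BSONC under additional hypotheses. These sequential conditions alone do not exclude the simple saddle point of Example 4.9 below.

The counterexamples just cited are posed on an orthant, which leads to our question. *Does the obstruction exist for second-order cones, and on which cones can a barrier method avoid it?* Our answers are as follows.

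- A proper convex cone admits a barrier with no quadratic counterexample if and only if it is linearly isomorphic to a second-order cone. No smoothness, homogeneity or self-concordance of the barrier is assumed. Among logarithmically homogeneous barriers, only the standard one works (Theorem 5.3).
- For (P), let $\nu$ be the rank by which strict complementarity fails. Under Assumption 3.3, if $\nu\le2$, limit points of the ordinary second-order logarithmic barrier method satisfy the second-order *sufficient* condition on the whole critical cone (Theorem 4.7). The guarantee in [3] covers the whole critical cone when $\nu=0$.
- The threshold is exact (Theorem 4.8). For every $\nu$, we characterize the possible limit points satisfying Assumption 3.3 (Theorem 4.6).

The closest technique is that of Wright and Orban [18]. For NLP without strict complementarity, they study the rate and the direction in which barrier minimizers approach a solution. They assume second-order sufficiency, whereas here it is the conclusion.

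Sections 2 and 3 collect notation and known conditions. Section 4 introduces and analyzes the new sequential condition. Section 5 treats barrier methods, including those on general cones, and Section 6 concludes.

## 2 Preliminaries

We regard $\mathcal K$ as the cone of squares of a Euclidean Jordan algebra $(V,\circ)$ with identity $e$ and rank $r$. A half-line has rank one. A second-order cone has rank two, with $y\circ z=(y^\top z,\ y_0\bar z+z_0\bar y)$ and eigenvalues $y_0\pm\|\bar y\|$. On matrix blocks, $Y\circ Z=(YZ+ZY)/2$.

We use the inner product $\langle y,z\rangle=\operatorname{tr}(y\circ z)$. For it, $\mathcal K$ is self-dual and each map $z\mapsto y\circ z$ is self-adjoint. On a second-order block it is twice the Euclidean inner product, which only rescales the multiplier. The following facts are standard [7].

**(J1)** Every $y\in V$ can be written as $\sum_{i=1}^r a_ic_i$ for a Jordan frame $c_1,\dots,c_r$, and $y\in\mathcal K$ if and only if all $a_i\ge0$. The frames form a compact set. If $y,\omega\in\mathcal K$ are orthogonal, then they have a common frame and $y\circ\omega=0$.

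**(J2)** A frame gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, whose projectors $P_{ij}=P_{ji}$ depend continuously on the frame. Multiplication by $\sum a_ic_i$ acts on $V_{ij}$ as the scalar $(a_i+a_j)/2$.

**(J3)** Let $\alpha,\beta,\gamma$ partition $\{1,\dots,r\}$, and group the Peirce spaces into blocks $V_{\alpha\alpha},V_{\alpha\beta}$, and so on. Then $V_{\beta\beta}$ is a subalgebra of rank $|\beta|$, with identity $c_\beta=\sum_{i\in\beta}c_i$ and cone $\mathcal K_\beta=\mathcal K\cap V_{\beta\beta}$. The projector $P$ onto $V_{\beta\beta}$ maps $\mathcal K$ into $\mathcal K_\beta$, and

$$
P(z\circ\zeta)=Pz\circ P\zeta+P(z_{\alpha\beta}\circ\zeta_{\alpha\beta}+z_{\beta\gamma}\circ\zeta_{\beta\gamma}).
$$

**(J4)** The barrier $B(y)=-\log\det y=-\sum\log a_i$ is convex on $\operatorname{int}\mathcal K$, with

$$
\nabla B(y)=-y^{-1},\qquad \nabla^2B(y)=\sum_{i\le j}\frac{1}{a_ia_j}P_{ij}.
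$$

The operator $\nabla^2B(y)^{1/2}$ maps $\mathcal K$ onto itself, $y$ to $e$, and $e$ to $y^{-1}$.

Interiors and inverses in $V_{\beta\beta}$ are taken in that subalgebra, and its barrier is denoted by $B_\beta$. If $\beta=\emptyset$, then $\operatorname{int}\mathcal K_\beta=\{0\}$ and all terms associated with $V_{\beta\beta}$ are zero.

## 3 Existing optimality conditions

Let $L(x,\mu,\omega)=f(x)+\mu^\top h(x)-\langle g(x),\omega\rangle$. A KKT triple $(x^*,\mu^*,\omega^*)$ consists of a feasible point and multipliers with $\omega^*\in\mathcal K$, $\langle g(x^*),\omega^*\rangle=0$ and $\nabla_xL(x^*,\mu^*,\omega^*)=0$. Given such a triple, put

$$
y^*=g(x^*),\quad G=Dg(x^*),\quad J=Dh(x^*),\quad H=\nabla_x^2L(x^*,\mu^*,\omega^*).
$$

Write $y^*=\sum a_ic_i$ and $\omega^*=\sum b_ic_i$ in a common frame, and let

$$
\alpha=\{i\mid a_i>0\},\qquad\beta=\{i\mid a_i=b_i=0\},\qquad\gamma=\{i\mid b_i>0\}.
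$$

We call $\nu=|\beta|$ the *defect* of the triple, so strict complementarity means $\nu=0$. A scalar constraint contributes one to $\nu$ if it is active with zero multiplier. A second-order block of any dimension contributes two if its value and its multiplier both vanish. It contributes one if one of them vanishes and the other is a nonzero boundary point.

Let $P$ and $N$ be the projectors onto $V_{\beta\beta}$ and $V_{\beta\gamma}\oplus V_{\gamma\gamma}$, respectively, and set

$$
\Sigma=\sum_{i\in\alpha,\ j\in\gamma}\frac{b_j}{a_i}P_{ij},\qquad A=PG.
$$

By (J2), these operators are determined by the multiplications by $y^*$ and $\omega^*$. Hence they do not depend on the common frame chosen. Define

$$
E=\{d\mid Jd=0,\ NGd=0\},\qquad C=\{d\in E\mid Ad\in\mathcal K_\beta\},\qquad S=E\cap\ker A,
$$

$$
Q(d,d')=d^\top Hd'+\langle Gd,\Sigma Gd'\rangle,\qquad Q(d)=Q(d,d).
$$

Then $C$ is the critical cone and $S$ is its lineality space. On $C$, the second term of $Q$ is the usual sigma-term [4, 5].

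**Definition 3.1.** The *strict Robinson constraint qualification* (SRCQ) holds at the triple if

$$
J^\top\eta=G^*\zeta,\quad\zeta\in\mathcal K_\beta+\operatorname{range}N\qquad\Longrightarrow\qquad(\eta,\zeta)=0 .
$$

*Nondegeneracy* holds if $d\mapsto(Jd,(P+N)Gd)$ is onto $\mathbb R^p\times\operatorname{range}(P+N)$.

This is the dual form of SRCQ. Nondegeneracy implies SRCQ, which in turn implies Robinson's constraint qualification and uniqueness of the multipliers [5]. Directly from the definition, SRCQ also makes $(J,NG)$ onto $\mathbb R^p\times\operatorname{range}N$.

With unique multipliers, WSONC means $Q\ge0$ on $S$, and BSONC means $Q\ge0$ on $C$. The second-order sufficient condition (SOSC) means $Q>0$ on $C\setminus\{0\}$.

**Theorem 3.2** ([4], [5, Chapters 3 and 5])**.** *Let a KKT triple satisfy SRCQ. If $x^*$ is a local minimizer, then BSONC holds. If SOSC holds, then $x^*$ is a strict local minimizer.*

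AKKT2 [10, Definition 4.1] asks for an approximate KKT sequence with a second-order property. The Hessian of the Lagrangian plus the sigma-term must become positive semidefinite after adding $\delta_kI$, where $\delta_k\to0$, and freely chosen multiples of the squared linearized active constraints. By Finsler's lemma, any KKT triple satisfying WSONC gives such a sequence, namely the constant one. Thus AKKT2 cannot certify more than WSONC.

**Assumption 3.3.** The triple $(x^*,\mu^*,\omega^*)$ is a KKT triple satisfying SRCQ, and it is *noncritical*:

$$
v\in C,\quad Q(v)=0,\quad Q(v,d)\ge0\ \text{ for all }d\in C\qquad\Longrightarrow\qquad v=0.
$$

For NLP, this is noncriticality in the sense of [14]. It says that the origin is the only stationary point of $Q$ on $C$, and it imposes no sign on $Q$.

**Remark 3.4.** If $f$ is replaced by $f+t\|x-x^*\|^2$, noncriticality holds for all but finitely many $t$. Indeed, an exceptional $t$ equals $-Q(v)/2$ for a unit vector $v\in C$ such that $Q(v,d)\ge Q(v)v^\top d$ on $C$. These vectors form a semialgebraic set, hence a finite union of connected smooth manifolds. The inequality is an equality at $d=v$, so $Q(v,v')=0$ for every tangent vector $v'$. Therefore $Q$ is constant on each manifold.

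## 4 A barrier second-order sequential optimality condition

We replace the free coefficients of AKKT2 by those produced by the logarithmic barrier, and we tie the first-order tolerance to the barrier parameter.

**Definition 4.1.** A feasible point $x^*$ satisfies the *barrier-AKKT2* (BAKKT2) conditions if there are $x^k\to x^*$, $\mu^k\in\mathbb R^p$, $y^k\in\operatorname{int}\mathcal K$ and positive numbers $\tau_k,\delta_k\to0$ such that, with $\omega^k=\tau_k(y^k)^{-1}$,

$$
\|\nabla_xL(x^k,\mu^k,\omega^k)\|+\|h(x^k)\|+\|g(x^k)-y^k\|\le\delta_k\sqrt{\tau_k} \tag{4.1}
$$

and, for all $d\in\ker Dh(x^k)$,

$$
W_k(d):=d^\top\nabla_x^2L(x^k,\mu^k,\omega^k)d+\tau_k\langle Dg(x^k)d,\nabla^2B(y^k)Dg(x^k)d\rangle\ge-\delta_k\|d\|^2. \tag{4.2}
$$

When $y^k=g(x^k)$, these are the approximate first- and second-order conditions of the subproblem

$$
\text{minimize}\ \ f(x)+\tau B(g(x))\qquad\text{subject to}\qquad h(x)=0, \tag{P$_\tau$}
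$$

with $\tau=\tau_k$. Checking (4.2) takes one eigenvalue computation.

We will show that, near a KKT triple, such sequences are governed by the limit function

$$
\Phi(u)=\tfrac12Q(u)+B_\beta(Au),\qquad u\in E,\quad Au\in\operatorname{int}\mathcal K_\beta .
$$

A point $u$ of this domain is stationary for $\Phi$ if

$$
Q(u,d)=\langle(Au)^{-1},Ad\rangle\qquad\text{for all }d\in E. \tag{4.3}
$$

The least eigenvalue of the Hessian of $\Phi$ is

$$
\lambda(u)=\min\{Q(d)+\langle Ad,\nabla^2B_\beta(Au)Ad\rangle\mid d\in E,\ \|d\|=1\},
$$

with $\min\emptyset=+\infty$. The next three lemmas concern a fixed KKT triple.

**Lemma 4.2.** *Let $y^k\in\operatorname{int}\mathcal K$, $\tau_k>0$, $\omega^k=\tau_k(y^k)^{-1}$ and $s_k\to0^+$. Suppose that*

$$
(y^k-y^*)/s_k\to z,\qquad(\omega^k-\omega^*)/s_k\to\zeta,\qquad\sqrt{\tau_k}/s_k\to t.
$$

*Then*

$$
Nz=0,\qquad\zeta=-\Sigma z+P\zeta+N\zeta,\qquad Pz,P\zeta\in\mathcal K_\beta,\qquad Pz\circ P\zeta=t^2c_\beta. \tag{4.4}
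$$

*If $t=1$, then*

$$
Nz=0,\qquad Pz\in\operatorname{int}\mathcal K_\beta,\qquad\zeta=-\Sigma z+(Pz)^{-1}+N\zeta. \tag{4.5}
$$

*Proof.* Since $y^*\circ\omega^*=0$, we have

$$
(y^k-y^*)\circ\omega^*+y^*\circ(\omega^k-\omega^*)+(y^k-y^*)\circ(\omega^k-\omega^*)=\tau_ke. \tag{4.6}
$$

Dividing by $s_k$ and passing to the limit gives $(b_i+b_j)z_{ij}+(a_i+a_j)\zeta_{ij}=0$ for all $i,j$. This proves the first two relations of (4.4). In particular, $z_{\beta\gamma}=0$ and $\zeta_{\alpha\beta}=0$. The third relation follows from $Py^*=P\omega^*=0$ and $P\mathcal K\subset\mathcal K_\beta$.

The projector $P$ annihilates the first two terms of (4.6). Applying it and dividing by $s_k^2$ gives $P(z\circ\zeta)=t^2c_\beta$. The last relation of (4.4) now follows from (J3).

Let $t=1$. If $Pz$ had a zero eigenvalue, some primitive idempotent $c\in V_{\beta\beta}$ would satisfy $Pz\circ c=0$. This would give $1=\langle Pz\circ P\zeta,c\rangle=\langle P\zeta,Pz\circ c\rangle=0$. Hence $Pz\in\operatorname{int}\mathcal K_\beta$. Multiplication by $Pz$ is then invertible on $V_{\beta\beta}$, so $P\zeta=(Pz)^{-1}$. ∎

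**Lemma 4.3.** *Assume SRCQ, and let $x^k\to x^*$ and $\mu^k\to\mu^*$. Suppose that the hypotheses of Lemma 4.2 hold with $s_k=\sqrt{\tau_k}$ and $z=Gu$, where $u\in E$. Then*

$$
\lambda_k:=\min\{W_k(d)\mid Dh(x^k)d=0,\ \|d\|=1\}\to\lambda(u).
$$

*Proof.* It suffices to show that every subsequence has a further subsequence with this limit. Write $y^k=\sum a_i^kc_i^k$ and $\omega^k=\sum b_i^kc_i^k$, where $a_i^kb_i^k=\tau_k$. We may assume that the frames converge, and use the limit frame as the common frame of $y^*$ and $\omega^*$.

Fix $i\in\beta$. From $y^k\circ c_i^k=a_i^kc_i^k$ and $P(y^*\circ c_i^k)=0$, we get

$$
P\Big(\frac{y^k-y^*}{\sqrt{\tau_k}}\circ c_i^k\Big)=\frac{a_i^k}{\sqrt{\tau_k}}\,Pc_i^k .
$$

The left side tends to $Pz\circ c_i$, and $Pc_i^k\to c_i$. Hence $a_i^k/\sqrt{\tau_k}$ has a limit $\ell_i$, with $Pz\circ c_i=\ell_ic_i$. Summing over $\beta$ gives $Au=Pz=\sum_{i\in\beta}\ell_ic_i$. By Lemma 4.2, every $\ell_i$ is positive.

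The coefficient of $P_{ij}^k$ in $\tau_k\nabla^2B(y^k)$ therefore satisfies

$$
\frac{\tau_k}{a_i^ka_j^k}=\frac{b_j^k}{a_i^k}\ \longrightarrow\
\begin{cases}b_j/a_i,&i\in\alpha,\\ 1/(\ell_i\ell_j),&i,j\in\beta,\\ +\infty,&i\notin\alpha,\ j\in\gamma.\end{cases}
$$

Let $N_k$ be the projector onto the Peirce spaces of the third kind, so that $N_k\to N$. We have obtained a splitting $\tau_k\nabla^2B(y^k)=R_k+T_k$ with

$$
R_k\to\Sigma+P\nabla^2B_\beta(Au)P,\qquad T_k=N_kT_kN_k\succeq M_kN_k,
$$

for some numbers $M_k\to+\infty$.

Take a unit vector $d\in E$. The maps $(Dh(x^k),NN_kDg(x^k))$ converge to the surjective map $(J,NG)$. Their kernels thus contain unit vectors $d^k\to d$. For large $k$, the projector $N$ is injective on the range of $N_k$, so $N_kDg(x^k)d^k=0$. Hence $T_k$ contributes nothing to $W_k(d^k)$. Since $d$ was arbitrary, $\limsup\lambda_k\le\lambda(u)$.

Conversely, let unit vectors $d^k\in\ker Dh(x^k)$ converge to $d$ along a subsequence on which $W_k(d^k)$ is bounded above. Then $N_kDg(x^k)d^k\to0$, so $d\in E$. Dropping the nonnegative contribution of $T_k$ gives $\liminf W_k(d^k)\ge\lambda(u)$. Thus $\liminf\lambda_k\ge\lambda(u)$. ∎

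To construct sequences, we use the classical smoothing of the projection onto $\mathcal K$ (see, for instance, [11]). For $s>0$ and $w=\sum w_ic_i$, let

$$
Y_s(w)=\sum_i\tfrac12\Big(w_i+\sqrt{w_i^2+4s^2}\Big)c_i .
$$

This is the unique $y\in\operatorname{int}\mathcal K$ with $y-s^2y^{-1}=w$. The map $Y_s$ is smooth by the inverse function theorem. It is nonexpansive because it is the proximal map of $s^2B$. Let $Y^\beta$ be the corresponding map of $V_{\beta\beta}$ with $s=1$, and define the smooth map

$$
Z(\xi)=(I+\Sigma)^{-1}(I-P-N)\xi+Y^\beta(P\xi).
$$

**Lemma 4.4.** *A pair $(z,\zeta)$ satisfies (4.5) if and only if $z=Z(z-\zeta)$. Moreover, with $w^*=y^*-\omega^*$,*

$$
\big(Y_s(w^*+s\xi)-y^*\big)/s\to Z(\xi)\qquad\text{as }s\to0^+,
$$

*uniformly for $\xi$ in bounded sets.*

*Proof.* Put $\xi=z-\zeta$. Block by block, (4.5) says that $Nz=0$, that $Pz\in\operatorname{int}\mathcal K_\beta$, and that

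$$
P\xi=Pz-(Pz)^{-1},\qquad(I-P-N)\xi=(I+\Sigma)(I-P-N)z .
$$

This is the first claim.

For the second, note that $\|Y_s(w^*)-y^*\|\le s\sqrt r$. By nonexpansiveness, the quotient has norm at most $\|\xi\|+\sqrt r$. Let $s_k\to0^+$ and $\xi^k\to\xi$, and let $z$ be an accumulation point of the quotients. Apply Lemma 4.2 with

$$
\tau_k=s_k^2,\qquad y^k=Y_{s_k}(w^*+s_k\xi^k),\qquad\omega^k=y^k-w^*-s_k\xi^k .
$$

It shows that $(z,z-\xi)$ satisfies (4.5). Hence $z=Z(\xi)$, which proves the uniform convergence. ∎

### 4.1 Validity of the barrier condition

Let $\mathcal F$ be the feasible set. A *Hölder error bound* holds at $x^*$ if there are $c,\theta>0$ such that, near $x^*$,

$$
\operatorname{dist}(x,\mathcal F)\le c\big(\|h(x)\|+\operatorname{dist}(g(x),\mathcal K)\big)^\theta .
$$

Robinson's constraint qualification gives such a bound with $\theta=1$ [5]. By the Łojasiewicz inequality, one also holds whenever $g$ and $h$ are analytic.

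**Theorem 4.5.** *Let $x^*$ be a local minimizer of (P). If it is strict, or if a Hölder error bound holds at $x^*$, then $x^*$ satisfies BAKKT2.*

*Proof.* Let $U$ be a sufficiently small closed ball centered at $x^*$. For small $\tau>0$, put $\rho=\exp(\tau^{-1/4})$ and minimize

$$
f(x)+\sqrt\tau\,\|x-x^*\|^2+\frac\rho2t^2+\tau B(y),\qquad t:=\big(\|h(x)\|^2+\|g(x)-y\|^2\big)^{1/2},
$$

over $U\times\operatorname{int}\mathcal K$. On this set, $B(y)\ge-\operatorname{tr}y\ge-c'(1+t)$ for a constant $c'$. The sublevel sets are therefore compact, and a minimizer $(x,y)$ exists. Comparing it with $(x^*,g(x^*)+e/\rho)$ gives

$$
f(x)-f(x^*)+\sqrt\tau\,\|x-x^*\|^2+\frac\rho4t^2\le O(\tau^{3/4}).
$$

In particular, $t=O(\rho^{-1/2})=o(\sqrt\tau)$.

If $x^*$ is strict, then $x\to x^*$ as $\tau\to0$, because every accumulation point is feasible and has value at most $f(x^*)$. Under the error bound, $f(x)-f(x^*)\ge-O(\rho^{-\theta/2})$, so $\|x-x^*\|^2=O(\tau^{1/4})$. In both cases $x$ is eventually interior to $U$.

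Stationarity in $y$ gives $\rho(y-g(x))=\tau y^{-1}=:\omega$. With $\mu=\rho h(x)$, stationarity in $x$ gives

$$
\nabla_xL(x,\mu,\omega)=-2\sqrt\tau\,(x-x^*)=o(\sqrt\tau).
$$

For $d\in\ker Dh(x)$, the second-order condition in the direction $(d,Dg(x)d)$ bounds the form in (4.2) below by $-2\sqrt\tau\|d\|^2$. ∎

### 4.2 Strength of the barrier condition

We first describe BAKKT2 points exactly, for any defect.

**Theorem 4.6.** *Suppose that Assumption 3.3 holds.*

*(a) The point $x^*$ satisfies BAKKT2 if and only if $\Phi$ has a stationary point $u$ with $\lambda(u)\ge0$.*

*(b) If $\Phi$ has a stationary point $u$ with $\lambda(u)>0$, then for all small $\tau$ the subproblem $(\mathrm P_\tau)$ has a strict local minimizer $x(\tau)=x^*+\sqrt\tau\,u+o(\sqrt\tau)$.*

*Proof.* Take a BAKKT2 sequence. We first show that its multipliers converge to $(\mu^*,\omega^*)$. Otherwise, $m_k=\|(\mu^k-\mu^*,\omega^k-\omega^*)\|$ stays away from zero on a subsequence. We may assume that $1/m_k$ converges and that

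$$
(\mu^k-\mu^*,\omega^k-\omega^*)/m_k\to(\eta,\zeta)\ne0.
$$

By (4.1), $J^\top\eta=G^*\zeta$. The limit of $\omega^k/m_k$ belongs to $\mathcal K$, and it is orthogonal to $y^*$ because $\langle y^k,\omega^k\rangle=r\tau_k$. By (J1)–(J3), it lies in $\mathcal K_\beta+\operatorname{range}N$. Since $\omega^*\in\operatorname{range}N$, the same is true of $\zeta$. This contradicts SRCQ.

Consequently,

$$
s_k:=\|x^k-x^*\|+\|\mu^k-\mu^*\|+\|\omega^k-\omega^*\|+\sqrt{\tau_k}\to0.
$$

On a subsequence,

$$
(x^k-x^*,\ \mu^k-\mu^*,\ \omega^k-\omega^*,\ \sqrt{\tau_k})/s_k\to(u,\eta,\zeta,t)\ne0.
$$

The residual in (4.1) is $o(s_k)$. Hence $(y^k-y^*)/s_k\to Gu$, and

$$
Hu+J^\top\eta-G^*\zeta=0,\qquad Ju=0. \tag{4.7}
$$

By Lemma 4.2, $u\in C$. Pairing (4.7) with $d\in E$ and using (4.4), we obtain

$$
Q(u,d)=\langle P\zeta,Ad\rangle\qquad\text{for all }d\in E. \tag{4.8}
$$

Suppose that $t=0$. Then (4.4) and (4.8) give $Q(u)=0$ and $Q(u,d)\ge0$ for all $d\in C$. Noncriticality yields $u=0$. It follows that $\zeta\in\mathcal K_\beta+\operatorname{range}N$ and $J^\top\eta=G^*\zeta$, so SRCQ yields $(\eta,\zeta)=0$. This is a contradiction.

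Thus $t>0$, and we may take the same limits with $\sqrt{\tau_k}$ in place of $s_k$. Now (4.5) and (4.8) give (4.3), while Lemma 4.3 and (4.2) give $\lambda(u)\ge0$.

For the converse, let $u$ be stationary for $\Phi$. By (4.3), the vector $Hu+G^*\Sigma Gu-G^*(Au)^{-1}$ belongs to

$$
E^\perp=\operatorname{range}J^\top+G^*(\operatorname{range}N).
$$

Hence there are $\eta$ and $\zeta$ such that (4.7) holds and $(Gu,\zeta)$ satisfies (4.5). Put $\xi=Gu-\zeta$, so that $Z(\xi)=Gu$.

For $s>0$ and $(u',\eta',\xi')\in\mathbb R^n\times\mathbb R^p\times V$, set

$$
x=x^*+su',\qquad\mu=\mu^*+s\eta',\qquad y=Y_s(w^*+s\xi'),\qquad\omega=s^2y^{-1}=y-w^*-s\xi',
$$

and define

$$
F_s(u',\eta',\xi')=s^{-1}\big(\nabla_xL(x,\mu,\omega),\ h(x),\ g(x)-y\big).
$$

By Lemma 4.4, as $s\to0$ these continuous maps converge uniformly on bounded sets to

$$
F_0(u',\eta',\xi')=\big(Hu'+J^\top\eta'-G^*(Z(\xi')-\xi'),\ Ju',\ Gu'-Z(\xi')\big).
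$$

This map vanishes at $\chi_0=(u,\eta,\xi)$. So the points obtained from $\chi_0$ satisfy (4.1), with $\tau=s^2$. If $\lambda(u)\ge0$, Lemma 4.3 gives (4.2) as well. This proves (a).

For (b), we show that $DF_0(\chi_0)$ is invertible. Let $(d,\dot\eta,\dot\xi)$ be in its kernel. Then $Jd=0$ and $DZ(\xi)\dot\xi=Gd$. Put $\dot\zeta=Gd-\dot\xi$. The pair $(Z(\xi'),Z(\xi')-\xi')$ satisfies (4.5) for every $\xi'$, and differentiating gives

$$
NGd=0,\qquad\dot\zeta=-\Sigma Gd-\nabla^2B_\beta(Au)Ad+N\dot\zeta .
$$

Thus $d\in E$. Pairing $Hd+J^\top\dot\eta-G^*\dot\zeta=0$ with $d$ gives

$$
Q(d)+\langle Ad,\nabla^2B_\beta(Au)Ad\rangle=0.
$$

Since $\lambda(u)>0$, we get $d=0$. Then $\dot\zeta\in\operatorname{range}N$, and SRCQ gives $(\dot\eta,\dot\zeta)=0$. Hence $\dot\xi=0$ too.

Fix any sufficiently small closed ball centered at $\chi_0$. The map $\chi\mapsto\chi-DF_0(\chi_0)^{-1}F_s(\chi)$ sends it into the ball of half the radius when $s=0$, and therefore into itself for small $s$. By Brouwer's theorem, $F_s$ has zeros converging to $\chi_0$. These give stationary points of $(\mathrm P_{s^2})$. By Lemma 4.3, their reduced Hessians are positive definite for small $s$. ∎

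We can now prove the main positive result.

**Theorem 4.7.** *Suppose that Assumption 3.3 holds.*

*(a) If $x^*$ satisfies BAKKT2, then it satisfies WSONC. If also $\nu\ge1$, there is a linear automorphism $T$ of $\mathcal K_\beta$ such that*

$$
Q(d)\ \ge\ \frac2\nu\big(\operatorname{tr}TAd\big)^2-\|TAd\|^2\qquad\text{for all }d\in E. \tag{4.9}
$$

*(b) If $\nu\le2$, then BAKKT2, BSONC, SOSC and local minimality of $x^*$ are all equivalent.*

*Proof.* Take $u$ from Theorem 4.6(a). Put $T=\nabla^2B_\beta(Au)^{1/2}$, and write $\hat d=TAd$. By (J4), $\hat u=c_\beta$. The conditions (4.3) and $\lambda(u)\ge0$ become

$$
Q(u,d)=\operatorname{tr}\hat d,\qquad Q(d)+\|\hat d\|^2\ge0\qquad\text{for all }d\in E.
$$

Taking $d\in S$ gives WSONC.

Now let $\nu\ge1$. Since $Q(u)=\|\hat u\|^2=\nu$, applying the inequality to $d-tu$ yields

$$
Q(d)+\|\hat d\|^2-4t\operatorname{tr}\hat d+2\nu t^2\ge0\qquad\text{for all }t\in\mathbb R.
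$$

The choice $t=\operatorname{tr}\hat d/\nu$ gives (4.9).

For (b), suppose that BAKKT2 holds. If $\nu=0$, then $C=S$, so BSONC holds. If $\nu\in\{1,2\}$ and $d\in C$, the eigenvalues of $\hat d$ are nonnegative. Hence $(\operatorname{tr}\hat d)^2\ge\|\hat d\|^2$, and (4.9) gives BSONC.

Under BSONC, any $v\in C$ with $Q(v)=0$ minimizes $Q$ on $C$. Then $Q(v,d)\ge0$ for all $d\in C$, and noncriticality gives $v=0$. This is SOSC. Finally, SOSC implies local minimality by Theorem 3.2. Local minimality implies BAKKT2 by Theorem 4.5, since SRCQ provides the error bound. ∎

In particular, under Assumption 3.3 every BAKKT2 point of an SOCP is an AKKT2 point. When $\nu=2$, the right side of (4.9) equals $2\det\hat d$, a positive multiple of the Lorentz form $\det(Ad)$. Such a lower bound is the classical certificate of copositivity on a second-order cone [16]. The barrier sequence produces it without any copositivity test.

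The next theorem shows that the threshold is exact. It extends the phenomenon found in [12] to all nondegenerate constraint systems with $\nu\ge3$.

**Theorem 4.8.** *Let $g$, $h$ and a nondegenerate feasible point $x^*$ be given. Let $\mu^*\in\mathbb R^p$, and let $\omega^*\in\mathcal K$ be orthogonal to $g(x^*)$, with defect $\nu\ge3$. Then there is a quadratic polynomial $f$ with the following properties: Assumption 3.3 holds, BSONC fails, and $(\mathrm P_\tau)$ has strict local minimizers converging to $x^*$ as $\tau\to0$.*

*Proof.* Put $\kappa=1/\sqrt2$, and let $\Pi_S$ be the orthogonal projector onto $S$. Choose $\nabla f(x^*)=G^*\omega^*-J^\top\mu^*$, and choose the Hessian of $f$ so that

$$
Q(d)=\frac{1+\kappa}{\nu}(\operatorname{tr}Ad)^2-\kappa\|Ad\|^2+\|\Pi_Sd\|^2 .
$$

By nondegeneracy, $A$ maps $E\cap S^\perp$ bijectively onto $V_{\beta\beta}$. Let $u$ be the preimage of $c_\beta$. Then $Q(u,d)=\operatorname{tr}Ad$, which is (4.3). Since $\kappa<1$, the form $Q(d)+\|Ad\|^2$ is positive definite on $E$. Thus $\lambda(u)>0$.

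If $d$ is the preimage of a primitive idempotent, then $d\in C$ and

$$
Q(d)=\frac{1+\kappa}\nu-\kappa\le\frac{1-2\kappa}3<0 .
$$

Hence BSONC fails.

To check noncriticality, let $v\in C$ satisfy $Q(v)=0$ and $Q(v,\cdot)\ge0$ on $C$. Testing with vectors of $S$ gives $\Pi_Sv=0$. Put $z=Av$. Since $A(C)=\mathcal K_\beta$ is self-dual, the element

$$
\frac{1+\kappa}\nu(\operatorname{tr}z)\,c_\beta-\kappa z
$$

lies in $\mathcal K_\beta$ and is orthogonal to $z$. So every nonzero eigenvalue of $z$ equals $(1+\kappa)\operatorname{tr}z/(\kappa\nu)$. If $z\ne0$, the number of these eigenvalues would be $\kappa\nu/(1+\kappa)$, which is irrational. Hence $z=0$ and $v=0$. Theorem 4.6(b) completes the proof. ∎

### 4.3 Examples

**Example 4.9** (BAKKT2 rejects AKKT2 points). Minimize $f(x)=x_2-\frac12x_1^2-x_1x_2$ over $\mathbb R^2_+$. At the origin we have $\omega^*=(0,1)$, $\nu=1$, $C=\mathbb R_+\times\{0\}$ and $Q(d)=-d_1^2$ on $C$. Assumption 3.3 holds and BSONC fails, so the origin is not a BAKKT2 point.

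On the other hand, for $\rho\ge2$ the penalty function $f(x)+\frac\rho2\|\min(x,0)\|^2$ is stationary at

$$
x(\rho)=-\frac{(1,\ \rho-1)}{\rho^2-\rho-1},\qquad\text{with Hessian}\quad\begin{pmatrix}\rho-1&-1\\-1&\rho\end{pmatrix}\succ0 .
$$

Hence the augmented Lagrangian method of [10], with zero safeguarded multipliers, can converge to the origin through strict local minimizers of its subproblems. Both multiplier estimates $-\rho x_i(\rho)$ are positive, so the perturbed critical sets used in [8, 15] reduce to $\{0\}$. The origin thus satisfies AKKT2 and also the strong sequential conditions of those papers.

**Example 4.10** (the tolerance is sharp). Minimize $-x^2/2$ subject to $x\ge0$, and take $x^k=y^k=\sqrt{\tau_k}$. Then $W_k=0$, and the residual in (4.1) is $2\sqrt{\tau_k}$. So Theorem 4.7 fails if the tolerance $o(\sqrt{\tau_k})$ is relaxed to $O(\sqrt{\tau_k})$.

**Example 4.11** (noncriticality cannot be dropped). On $\mathbb R_+^2$, let

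$$
f(x)=x_1x_2-\tfrac12x_2^2-x_1^2x_2+\tfrac15x_1^5 .
$$

The origin is nondegenerate, has $\nu=2$, and violates BSONC in the direction $(0,1)$. For small $\theta>0$, put $x_1=\theta-\theta^2$ and $x_2=\theta x_1^2$. Then $x_1\partial_1f=x_2\partial_2f=:\tau=\theta^4+O(\theta^5)$, so $x$ is stationary for $(\mathrm P_\tau)$. The Hessian of the subproblem, multiplied on both sides by $\operatorname{diag}(x)$, is

$$
\begin{pmatrix}\tau+2\theta^5&\tau-\theta^5\\ \tau-\theta^5&\tau\end{pmatrix}+O(\theta^6).
$$

Its diagonal is positive and its determinant is $4\theta^9+O(\theta^{10})>0$. These points are therefore strict local minimizers, and they converge to the origin.

## 5 Barrier methods that reach the whole critical cone

### 5.1 The logarithmic barrier method

BAKKT2 sequences come from the usual outer iteration, provided that the inner solver exploits negative curvature.

**Algorithm 1** (second-order logarithmic barrier method).

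1. Choose positive sequences $\tau_k\to0$ and $\delta_k\to0$. Set $k=1$.
2. Solve $(\mathrm P_{\tau_k})$ approximately, with or without a slack variable, until $(x^k,y^k,\mu^k)$ satisfies (4.1) and (4.2).
3. Increase $k$ by one and return to Step 2.

Any first-order tolerance of order $\tau_k$ is small enough for (4.1). The method needs no knowledge of the active constraints, the defect or the critical cone.

**Theorem 5.1.** *Every accumulation point $x^*$ of a sequence generated by Algorithm 1 satisfies BAKKT2. If $x^*$ has multipliers satisfying Assumption 3.3 with $\nu\le2$, then it satisfies SOSC and is a strict local minimizer of (P).*

*Proof.* Feasibility follows from (4.1), and the convergent subsequence satisfies Definition 4.1. Now apply Theorems 4.7 and 3.2. ∎

### 5.2 Other barriers and other cones

One might hope to pass the threshold by designing a better barrier. We show that this is impossible, even for quadratic objectives.

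In this subsection, $K\subset\mathbb R^n$, $n\ge2$, is any closed, convex, pointed cone with nonempty interior. A *barrier* is a convex function on $\operatorname{int}K$ that tends to $+\infty$ at every boundary point. We extend it by $+\infty$ elsewhere. A *barrier sequence* is a sequence of barriers $B_k$ converging pointwise to zero on $\operatorname{int}K$. The main example is $B_k=\tau_kB$ with $\tau_k\to0^+$, where $B$ now denotes an arbitrary barrier.

**Definition 5.2.** A quadratic form $q$ is a *Gould–Toint form* for $\{B_k\}$ if it is negative somewhere on $K$ and, along a subsequence, the functions $q+B_k$ have local minimizers in $\operatorname{int}K$ converging to the origin.

For the minimization of such a form on $K$, the origin is a nondegenerate KKT point that violates BSONC.

**Theorem 5.3.**

*(a) If $K$ is not linearly isomorphic to a second-order cone, then every barrier sequence on $K$ has a Gould–Toint form.*

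*(b) Let $K$ be the second-order cone and let $\tau_k\to0^+$. Let $B$ be a barrier such that $B(sx)=B(x)-\vartheta\log s$ for all $s>0$, where $\vartheta>0$. Then $\{\tau_kB\}$ has no Gould–Toint form if and only if*

$$
B(x)=-\tfrac\vartheta2\log(x_0^2-\|\bar x\|^2)+\text{constant}.
$$

*Proof.* For (a), suppose that $\{B_k\}$ has no Gould–Toint form. Choose a linear function $\ell$ that is positive on $K\setminus\{0\}$, and let $D=\{x\in K\mid\ell(x)=1\}$. We prove that this compact convex set is an ellipsoid.

*Step 1: a limit profile of the barriers.* The function $\ell^2+B_k$ is lower semicontinuous and coercive on $K$, because $B_k$ has an affine minorant. Let $m_k$ be its minimum value, and define

$$
\psi_k(x)=\sup_{s>0}\frac{\max\{m_k-B_k(sx),0\}}{s^2},\qquad x\in D.
$$

Then $0\le\psi_k\le1$, and the value $1$ is attained. For any quadratic form $q$ and any $x\in D$,

$$
\begin{aligned}
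q(x)>\psi_k(x)&\ \Longrightarrow\ (q+B_k)(sx)>m_k\ \text{ for all }s>0,\\
0<q(x)<\psi_k(x)&\ \Longrightarrow\ (q+B_k)(sx)<m_k\ \text{ for some }s>0.
\end{aligned}\tag{5.1}
$$

By compactness for hypo-convergence [17, Chapter 7], after passing to a subsequence there is an upper semicontinuous $\psi\colon D\to[0,1]$ such that:

- (i) $\limsup\psi_k(x^k)\le\psi(x)$ whenever $x^k\to x$ in $D$, also along subsequences;
- (ii) every $x\in D$ is the limit of points $x^k\in D$ with $\psi_k(x^k)\to\psi(x)$.

By (i) and the compactness of $D$, we have $\max\psi=1$.

*Step 2: an inequality on chords.* Consider a line that meets the relative interior of $D$. Parametrize its intersection with $D$ as $v_t=(1-t)v_0+tv_1$, $0\le t\le1$. We claim that

$$
\frac{\psi(v_{t_1})}{(t_1+\varepsilon)(1-\varepsilon-t_1)}\le\frac{\psi(v_{t_2})}{(t_2+\varepsilon)(1-\varepsilon-t_2)} \tag{5.2}
$$

whenever $0\le t_1<t_2<1$ and $0<\varepsilon<1-t_2$.

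Suppose not, and choose $\lambda>0$ strictly between the two sides. Take a linear function $\pi$ with $\pi(v_t)=t$, and let $X=\operatorname{span}\{v_0,v_1\}$. For $M>0$, define the quadratic form

$$
q(x)=\lambda\big(\pi(x)+\varepsilon\ell(x)\big)\big((1-\varepsilon)\ell(x)-\pi(x)\big)+M\operatorname{dist}(x,X)^2 .
$$

For every $M$, we have $q(v_1)<0$ and $0<q(v_{t_1})<\psi(v_{t_1})$. Consider the compact sets

$$
D_-=\{x\in D\mid\pi(x)\le t_2\},\qquad D_0=\{x\in D\mid\pi(x)=t_2\}.
$$

We have $q>0$ on $D_-\cap X=[v_0,v_{t_2}]$, and $q>\psi$ on $D_0\cap X=\{v_{t_2}\}$. By semicontinuity, these inequalities persist on neighborhoods that do not depend on $M$. Outside those neighborhoods, $\operatorname{dist}(\cdot,X)$ is bounded away from zero. Hence we can fix $M$ so large that

$$
q>0\ \text{ on }D_-,\qquad q>\psi\ \text{ on }D_0 .
$$

For large $k$, property (i) gives $q>\psi_k$ on $D_0$. Property (ii), applied at $v_{t_1}$, gives a point of $D_-$ where $0<q<\psi_k$.

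Let $K_-$ be the closed cone generated by $D_-$. On this cone, $q\ge q_0\|\cdot\|^2$ for some $q_0>0$, so $q+B_k$ attains its minimum at some $z^k\in K_-$. By (5.1), the minimum is less than $m_k$, and $z^k$ is not on a ray through $D_0$. Also $z^k\in\operatorname{int}K$, since its value is finite. Thus $z^k$ is interior to $K_-$, and it is a local minimizer of $q+B_k$.

It remains to see that $z^k\to0$. Fix $w\in K_-\cap\operatorname{int}K$ and subgradients $\xi^k\in\partial B_k(w)$. For every sufficiently short vector $d$,

$$
(\xi^k)^\top d\le B_k(w+d)-B_k(w)\to0 .
$$

Taking $d$ along the positive and negative coordinate directions shows that $\xi^k\to0$. Minimality of $z^k$ and convexity of $B_k$ give

$$
q_0\|z^k\|^2\le q(z^k)\le q(w)+\|\xi^k\|\,\|z^k-w\| .
$$

So $\{z^k\}$ is bounded, and $\limsup q_0\|z^k\|^2\le q(w)$. Since $w$ can be scaled toward zero, $z^k\to0$. Hence $q$ is a Gould–Toint form. This contradiction proves (5.2).

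*Step 3: the base is an ellipsoid.* Let $\varepsilon\to0$ in (5.2). The case $t_1=0$ gives $\psi(v_0)=0$. The case $t_1>0$ shows that $\psi(v_t)/(t(1-t))$ is nondecreasing on $(0,1)$. Exchanging $v_0$ and $v_1$, we conclude that

$$
\psi(v_t)=c\,t(1-t),\qquad0\le t\le1, \tag{5.3}
$$

where $c$ depends on the chord. In particular, $\psi$ vanishes on the relative boundary of $D$. It therefore attains its maximum $1$ at a relatively interior point $x^\circ$.

Take a small coordinate box around $x^\circ$ in the affine hull of $D$. By (5.3), $\psi$ is a polynomial of degree at most two in each coordinate separately. Lagrange interpolation in one coordinate after another shows that $\psi$ is a polynomial on the box. Its second-order Taylor polynomial at the maximizer $x^\circ$ has the form $1-\Theta(x-x^\circ)$, with $\Theta$ a quadratic form.

By (5.3), $\psi$ agrees with this Taylor polynomial on every chord through $x^\circ$. Thus

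$$
\psi(x)=1-\Theta(x-x^\circ)\qquad\text{on }D. \tag{5.4}
$$

It follows that $\Theta(x-x^\circ)=1$ on the relative boundary. So $\Theta$ is positive definite, and $D$ is the ellipsoid $\{\Theta(x-x^\circ)\le1\}$. This proves (a).

For the "only if" part of (b), use the same construction with $\ell(x)=x_0$ and $B_k=\tau_kB$. The substitution $s=s'\exp(B(x)/\vartheta)$ shows that $\psi_k$ is a constant multiple of the continuous function $\exp(-2B/\vartheta)$ on $D$. Since $\max\psi_k=1$, the constant does not depend on $k$. Hence $\psi=\psi_k$. Here $D$ is the unit ball, so (5.4) reads $\psi(x)=1-\|\bar x\|^2$. Logarithmic homogeneity now gives the stated formula for $B$.

For the "if" part, let $\Gamma=\operatorname{diag}(1,-1,\dots,-1)$ and $q(x)=x^\top Rx$, with $R$ symmetric. Suppose that $z\in\operatorname{int}K$ is a local minimizer of $q+\tau B$, and put $\lambda=\tau\vartheta/(2z^\top\Gamma z)>0$. Stationarity gives $(R-\lambda\Gamma)z=0$. The Hessian at $z$ equals $2(R-\lambda\Gamma)$ plus a multiple of $\Gamma zz^\top\Gamma$. Hence $R-\lambda\Gamma$ is positive semidefinite on the hyperplane $(\Gamma z)^\perp$.

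This hyperplane and the null vector $z$ together span $\mathbb R^n$, because $z^\top\Gamma z>0$. Therefore $R\succeq\lambda\Gamma$, and $q\ge0$ on $K$. ∎

**Remark 5.4.** Part (b) shows that the guarantee depends on how the constraint is modeled. Writing a second-order cone as a semidefinite constraint on the arrow matrix gives the barrier

$$
-(n-2)\log x_0-\log(x_0^2-\|\bar x\|^2),
$$

which has a Gould–Toint form for every $n\ge3$. So does the logarithmic barrier on $\mathbb R^2_+$ with unequal weights.

## 6 Conclusion

The obstruction that restricts second-order convergence theory to WSONC depends on the cone. For quadratic objectives, it can be avoided by a barrier exactly on second-order cones. For nonlinear problems satisfying Assumption 3.3, the logarithmic barrier method certifies local optimality whenever the defect is at most two, and this bound cannot be raised. Noncriticality cannot be dropped, and the tolerance $o(\sqrt\tau)$ cannot be relaxed to $O(\sqrt\tau)$. We have not determined whether SRCQ can be replaced by a constant rank condition, or whether Theorem 4.5 holds at nonstrict minimizers without an error bound.
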